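# Exactly fair k-submodular maximization subject to a matroid constraint: an approximability dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-submodular maximization asks for a labeled independent set of a matroid in which the number of elements with each label lies between given bounds. For non-monotone objectives, the known constant-ratio algorithm may miss every lower bound by a factor of two. We determine when this relaxation can be avoided. To a matroid and its bounds we attach an efficiently computable number $\gamma\in[0,1]$, which is at least $1/2$ unless one lower bound exceeds half the rank. We give a deterministic $\gamma/48$-approximation that meets all bounds exactly, for any number of labels. Conversely, fix any matroid and bounds with $\gamma<1/2$, after removing forced elements and loops. On many disjoint copies of this instance, a ratio of $\gamma+\epsilon$ requires exponentially many value queries. Hence a class of constraints closed under taking copies admits a constant ratio if and only if $\gamma$ is bounded away from zero on it.

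## 1 Introduction

Let $V$ be a set of $n$ elements. A $k$-set $\mathbf x=(X_1,\dots,X_k)$ consists of $k$ disjoint subsets of $V$, and the elements of $X_i$ are said to carry label $i$. We are given a matroid $\mathcal M$ of rank $r$ on $V$ and integers $0\le l_i\le u_i$ with $\sum_i l_i\le r$. Call $\mathbf x$ *feasible* if $\bigcup_iX_i\in\mathcal M$ and $l_i\le|X_i|\le u_i$ for all $i$. The problem of **fair $k$-submodular maximization under a matroid constraint** (FkSM) is to maximize a non-negative, possibly non-monotone, $k$-submodular function $f$ over feasible $k$-sets.

In applications the labels are topics or sensor types [Ohsaka and Yoshida, 2015], and the lower bounds guarantee each of them a share [Zhu *et al.*, 2024]. For a monotone objective these bounds are easy to meet, since a partial solution can be padded at no loss. For a non-monotone objective, padding can destroy the whole value.

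The manuscript [FkSM] asks whether non-monotone FkSM has a constant-ratio approximation. It states a ratio of $1/25.976-\epsilon$ for outputs that satisfy only $|X_i|\ge\lfloor l_i/2\rfloor$. We study the problem without this relaxation. It contains submodular maximization over matroid bases, which has no constant ratio in the worst case [Vondrák, 2013]. The question is therefore which matroids and bounds allow exact fairness, and at what cost.

### 1.1 Our Contributions and Techniques

Number the labels so that $l_1\ge l_2\ge\dots\ge l_k$, and put

$$\ell=l_1,\qquad P=\min\Big\{\sum_{i\ge2}u_i,\ r-\ell\Big\}.$$

Thus $P$ is the largest number of elements that can carry labels other than 1. Consider random independent sets $B$ of size $\ell$. Let $\delta$ be the largest $d$ for which some such $B$ *misses* each element with probability at least $d$. Let $\delta^*$ be the largest $d$ for which some such $B$ *contains* each element with probability at least $d$. Define

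$$\gamma=\begin{cases}\delta&\text{if }P\ge1,\\ \max\{\delta,\delta^*\}&\text{if }P=0.\end{cases}$$

A uniformly random $\ell$-subset of a basis shows that $\gamma\ge1-\ell/r$. Our results are as follows.

- **Algorithm.** Every instance has a deterministic polynomial-time $\gamma/48$-approximation with exact fairness (Theorem 2). In particular, the ratio is constant whenever no lower bound exceeds $r/2$.
- **Lower bound.** Suppose $\gamma<1/2$ and $P$ is at least a constant fraction of $r$. On *every* such matroid and choice of bounds, a ratio of $\gamma+\epsilon$ requires $e^{\Omega(r)}$ queries. A corresponding bound holds for $P=0$ when the relevant parts of the matroid are large (Theorem 3). This yields the dichotomy stated in the abstract (Corollary 1).
- **Explicit hardness.** FkSM with two labels, the free matroid and a quadratic objective contains the densest subgraph problem with a prescribed number of vertices (Proposition 1).

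Table 1: Results for non-monotone FkSM.

| Source | Instances | Ratio | Lower bounds |
|---|---|---|---|
| [FkSM] | all | $1/25.976-\epsilon$ | halved |
| Theorem 2 | all | $\gamma/48$, deterministic | exact |
| Theorem 3 | $\gamma<1/2$, $P=\Omega(r)$, $r\to\infty$ | $\gamma+\epsilon$ is impossible with $e^{o(r)}$ queries | exact |

A second label changes the problem. On the free matroid, selecting exactly $(1-p)n$ elements has $\gamma\ge1/2$ for every $p$. If the remaining $pn$ elements must receive a second label, the best ratio drops to $\Theta(p)$ for fixed $p<1/2$.

**Our techniques.** In the **first phase**, we optimize over the $k$-sets that can be extended to feasible ones. This follows the scheme of [FkSM]: run greedy while two labels remain available, then solve an ordinary submodular problem.

In the **second phase**, we keep a third of this solution and pad it in two different ways. By $k$-submodularity, one of the two results has at least half the value of their common part. We arrange that all padding common to both has a single label and lies inside a random independent set $B$ as above. A sampling lemma then preserves a $\delta$ fraction of the value.

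For the **lower bound**, we adapt the symmetry gap method of [Vondrák, 2013]. The same hidden elements create value under label 2 and destroy it under label 1. They cannot do both at once, and this makes the objective $k$-submodular. It also lets us plant the construction in any matroid.

## 2 Related Work

**$k$-submodular maximization.** For monotone objectives, greedy achieves $1/3$ under upper bounds on the labels [Ohsaka and Yoshida, 2015] and under two-sided bounds with a size constraint [Zhu *et al.*, 2024]. For non-monotone objectives under a matroid, recent ratios are $\sqrt2-1$ [Chen *et al.*, 2026], more than $0.44$ [Aggarwal, 2026], and $0.48$ [Wang *et al.*, 2026]. These three results place no bounds on the labels, so a harmful label can always be replaced by another.

**Submodular maximization under fairness constraints.** Here the bounds concern fixed groups of elements. Extendable sets were used in this setting by [El Halabi *et al.*, 2020]. With an additional matroid and a monotone objective, [Chekuri *et al.*, 2026] obtain exact fairness with a logarithmic ratio in quasi-polynomial time.

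**Submodular maximization over matroid bases.** The closest earlier work is [Vondrák, 2013]. For a matroid with fractional base packing number $\nu\le2$, it gives the ratio $\frac12(1-1/\nu)-o(1)$, and it constructs particular matroids on which $1-1/\nu$ cannot be beaten. Our $\delta$ equals $1-1/\nu$ for the truncation of $\mathcal M$ to rank $\ell$. We show that this quantity controls FkSM for any number of labels and arbitrary bounds, and that it is an obstruction for every matroid once $P=\Omega(r)$. With a single label, the dual quantity $\delta^*$ matters as well.

## 3 Preliminaries

**$k$-submodular notation.** Let $supp(\mathbf x)=\bigcup_iX_i$ and $|\mathbf x|=|supp(\mathbf x)|$. We also regard $\mathbf x$ as a set of pairs $\langle e,i\rangle$, and write $\sqsubseteq$, $+$, $-$ for inclusion, union and difference. The $k$-set $\langle A,i\rangle$ gives label $i$ to the elements of $A$ and labels nothing else.

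The meet $\mathbf x\sqcap\mathbf y$ consists of the common pairs. The join $\mathbf x\sqcup\mathbf y$ is the union, with every element that has two different labels removed. A function $f$ is **$k$-submodular** if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y).\tag{1}$$

We assume $f\ge0$ and access it by a value oracle. We do not require $f(\mathbf 0)=0$. By (1), $f(\mathbf x+\mathbf y)\le f(\mathbf x)+f(\mathbf y)$ when the supports are disjoint. Put $\Delta_{e,i}f(\mathbf x)=f(\mathbf x+\langle e,i\rangle)-f(\mathbf x)$ and $a^+=\max\{a,0\}$.

**Lemma 1** ([Ward and Živný, 2016]). *A function $f$ is $k$-submodular if and only if it has both of the following properties.*

1. *Orthant submodularity: $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ for $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$.*
2. *Pairwise monotonicity: $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ for $i\ne j$ and $e\notin supp(\mathbf x)$.*

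**Lemma 2** ([Buchbinder *et al.*, 2014]). *If $g$ is non-negative and submodular, and a random set $A$ contains each element with probability at most $1-d$, then $\mathbb E[g(A)]\ge d\,g(\emptyset)$.*

**Matroids.** The matroid is given by an independence oracle, and $\rho$ is its rank function. Its truncation to rank $m$ has the independent sets of size $m$ as bases. The *balanced point* $b$ is the point of minimum Euclidean norm in the base polytope of the truncation to rank $\ell$. We write $b(A)=\sum_{e\in A}b_e$.

**Lemma 3** ([Fujishige, 1980; Cunningham, 1984]). *A point $b$ of this polytope is the balanced point if and only if every level set $L=\{e:b_e\le\lambda\}$ satisfies $b(L)=\min\{\rho(L),\ell\}$. The balanced point, and a representation of it as a convex combination of at most $n+1$ bases of the truncation, can be computed in polynomial time.*

Let $\mathrm{miss}(A)$ be the maximum of $|A\setminus B|$ over independent sets $B$ of size $\ell$. Let $R$ and $Q$ be the sets on which $b$ is largest and smallest, respectively. The next lemma is proved in the Appendix.

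**Lemma 4.** *We have*

$$\delta=1-\max_eb_e=\min_{A\ne\emptyset}\frac{\mathrm{miss}(A)}{|A|},\qquad \delta^*=\min_eb_e=\min_{A\ne\emptyset}\frac{\min\{\rho(A),\ell\}}{|A|}.$$

*The two minima over $A$ are attained at $R$ and $Q$, respectively.*

**Lemma 5** ([Chekuri *et al.*, 2010; Panconesi and Srinivasan, 1997]). *For every point $x$ in the base polytope of a matroid there is a random basis $B$ with $\Pr[e\in B]=x_e$ for all $e$, such that for every non-empty $A$ and $\lambda>0$,*

$$\Pr\big[\,\big||B\cap A|-x(A)\big|\ge\lambda\big]\le2e^{-2\lambda^2/|A|}.$$

This is Hoeffding's bound for the negatively correlated output of swap rounding.

**Conventions.** When $P=0$, we delete loops and fix the elements that belong to every feasible solution, by contracting them and reducing $l_1$ and $u_1$. We take $\gamma$ after this reduction. If $\ell=0$, then $\gamma=1$ and Section 4 already solves the problem. In Sections 5 and 6 we therefore assume $\ell\ge1$. Then $\delta>0$, and also $\delta^*>0$ if $P=0$.

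We use a $\beta$-approximation $\mathtt{Alg}_{\mathtt{SMM}}$ for maximizing a non-negative submodular function over the independent sets of a matroid. One can take $\beta=1/4$ deterministically with $O(nr)$ queries [Han *et al.*, 2020], or $\beta=0.401$ in expectation [Buchbinder and Feldman, 2024].

## 4 Algorithm for the extendable problem

A vector $c$ of label counts is *admissible* if

$$c_i\le u_i\ \text{ for all } i\qquad\text{and}\qquad\sum_i\max\{l_i,c_i\}\le r.$$

A $k$-set is *extendable* if its support is independent and its counts are admissible. Feasible $k$-sets are extendable, and extendability is preserved when pairs are removed. Label $i$ is *open* for $\mathbf s$ if the counts of $\mathbf s$ stay admissible when the $i$-th one is increased by one.

Algorithm 1 is the upper-bound algorithm of [FkSM], adapted to this family.

> **Algorithm 1: Maximization over extendable $k$-sets**
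>
> 1. Set $\mathbf s\leftarrow\mathbf 0$ and $\mathbf s'\leftarrow\mathbf 0$.
> 2. While at least two labels are open and $supp(\mathbf s)$ is not a basis, add a pair of largest marginal gain among those that keep $\mathbf s$ extendable.
> 3. If exactly one label $i$ is open, run $\mathtt{Alg}_{\mathtt{SMM}}$ on $S\mapsto f(\langle S,i\rangle)$ over $\mathcal M$ truncated to rank $\min\{u_i,\ r-\sum_{j\ne i}l_j\}$. Set $\mathbf s'\leftarrow\langle S,i\rangle$ for its output $S$.
> 4. Return the better of $\mathbf s$ and $\mathbf s'$.

**Theoretical Analysis.** We need an exchange property, proved in the Appendix.

**Lemma 6.** *Let $\mathbf s\sqsubseteq\mathbf o$. Suppose that $\mathbf o$ and $\mathbf s+\langle e,i\rangle$ are extendable and that $\langle e,i\rangle$ is not in $\mathbf o$. One can remove at most two pairs of $\mathbf o-\mathbf s$ from $\mathbf o$ so that $e$ is unlabeled and adding $\langle e,i\rangle$ gives an extendable $k$-set.*

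**Theorem 1.** *Algorithm 1 returns an extendable $\mathbf z$ with $f(\mathbf z)\ge f(\mathbf o)/(4+1/\beta)$ for every extendable $\mathbf o$, in expectation if the subroutine is randomized. For $\beta=1/4$ it is a deterministic $1/8$-approximation with $O(nkr)$ value queries.*

*Proof.* Let $\langle e_j,i_j\rangle$ be the $j$-th pair added, $\mathbf s_j$ the resulting $k$-set, and $g_j$ the gain. Some label $i'\ne i_j$ is open at this step, so pairwise monotonicity and the greedy choice give $g_j\ge0$.

We construct extendable $\mathbf o_j\sqsupseteq\mathbf s_j$, starting with $\mathbf o_0=\mathbf o$. If $\mathbf o_{j-1}$ contains the new pair, let $\mathbf o_j=\mathbf o_{j-1}$. Otherwise, remove pairs as in Lemma 6 to get $\mathbf w$, and let $\mathbf o_j=\mathbf w+\langle e_j,i_j\rangle$.

Each removed pair was a candidate at step $j$. By orthant submodularity, its removal loses at most $g_j$. The insertion also loses at most $g_j$, because

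$$\Delta_{e_j,i_j}f(\mathbf w)\ge-\Delta_{e_j,i'}f(\mathbf w)\ge-\Delta_{e_j,i'}f(\mathbf s_{j-1})\ge-g_j.$$

After the last step $t$ we thus have $f(\mathbf o)\le f(\mathbf o_t)+3f(\mathbf s)$.

If $\mathbf o_t=\mathbf s$, we are done. Otherwise $supp(\mathbf s)$ is not a basis, and every pair of $\mathbf o_t-\mathbf s$ has an open label. Since the loop has stopped, exactly one label is open, and $\mathbf o_t-\mathbf s$ is a candidate in Line 3. Hence

$$f(\mathbf o_t)\le f(\mathbf s)+f(\mathbf o_t-\mathbf s)\le f(\mathbf s)+f(\mathbf s')/\beta.$$

This gives $f(\mathbf o)\le4f(\mathbf s)+f(\mathbf s')/\beta$. The loop has at most $r$ steps, each using $O(nk)$ queries. □

## 5 Algorithm for the general FkSM problem

For an extendable $\mathbf y$, let $d_i=(l_i-|Y_i|)^+$ be the *deficit* of label $i$, and let $m=r-|\mathbf y|$. Admissibility gives $\sum_id_i\le m$. Let $j(\mathbf y)$ be a label of largest deficit, and define the *excess*

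$$t(\mathbf y)=(2d_{j(\mathbf y)}-m)^+.$$

The next lemma shows that two paddings of $\mathbf y$ need to share only $t(\mathbf y)$ pairs, and that we may choose where these pairs lie.

**Lemma 7.** *Let $\mathbf y$ be extendable, and let $W$ be a set of $m$ elements that completes $supp(\mathbf y)$ to a basis. For every $A\subseteq W$ of size $t(\mathbf y)$, one can construct feasible $\mathbf x,\mathbf x'$ with*

$$\mathbf x\sqcap\mathbf x'=\mathbf y+\langle A,j(\mathbf y)\rangle.$$

*Proof.* Write $j=j(\mathbf y)$, $t=t(\mathbf y)$ and $m'=m-t$. Note that $t\le d_j$. In both $k$-sets, start with $\mathbf y+\langle A,j\rangle$.

The remaining deficits sum to at most $m'$, and each is at most $m'/2$. For $t=0$, the latter follows from $d_i\le d_j\le m/2$. For $t>0$, label $j$ still needs $d_j-t=m-d_j=m'/2$ elements, and every other label needs at most $m-d_j$.

Arrange $W\setminus A$ on a cycle. In $\mathbf x$, meet the remaining deficits with disjoint intervals, one per label, and leave the other positions unlabeled. Obtain $\mathbf x'$ by rotating this labeling by $\lfloor m'/2\rfloor$. Each interval has length at most $\lfloor m'/2\rfloor$, so it is disjoint from its own rotation. Both supports are independent, and label $i$ is used $\max\{l_i,|Y_i|\}\le u_i$ times. □

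We next make the excess small. Given an extendable $\mathbf z$, list its pairs with those of label 1 first and those of label 2 last. Its *thirds* are the three $k$-sets formed by the positions in each residue class modulo 3.

**Lemma 8.** *Assume that $r-\ell\ne1$ or $P=0$. Every third $\mathbf y$ of an extendable $\mathbf z$ satisfies $t(\mathbf y)\le(\ell-|\mathbf y|)^+$.*

*Proof.* We show $2d_i-m\le(\ell-|\mathbf y|)^+$ for every $i$ with $d_i>0$.

If $i\ge3$, then $l_i\le r/3$. Since $|\mathbf y|\le\lceil r/3\rceil$, we have $2d_i\le\lfloor2r/3\rfloor\le m$.

If $i\in\{1,2\}$, then

$$2d_i-m=(l_i-|\mathbf y|)+\big[\,2(|\mathbf y|-|Y_i|)-(r-l_i)\,\big].$$

It suffices to show that the bracket is at most zero. The pairs of $\mathbf z$ with labels other than $i$ form an interval of the list. By admissibility there are at most $r-l_i$ of them, so

$$|\mathbf y|-|Y_i|\le\lceil(r-l_i)/3\rceil.$$

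Now $2\lceil a/3\rceil\le a$ for every non-negative integer $a\ne1$, which leaves only the case $r-l_i=1$.

In that case, $i=2$ would force $l_1=l_2=1$ and $r=2$. Then $r-\ell=P=1$, contrary to the assumption. If $i=1$, the assumption gives $P=0$. Then $|\mathbf y|=|Y_1|$ and the bracket is negative. □

> **Algorithm 2: Exact fairness, for $r-\ell\ne1$ or $P=0$**
>
> *Phase 1: finding an extendable solution*
>
> 1. Compute $\mathbf z$ by Algorithm 1.
>
> *Phase 2: padding*
>
> 2. Write the balanced point as a convex combination of a family $\mathcal B$ of at most $n+1$ independent sets of size $\ell$.
> 3. For each third $\mathbf y$ of $\mathbf z$ and each $B\in\mathcal B$:
>    - choose $A\subseteq B\setminus supp(\mathbf y)$ of size $t(\mathbf y)$ with $supp(\mathbf y)\cup A$ independent;
>    - extend this set to a basis, and construct $\mathbf x,\mathbf x'$ by Lemma 7.
> 4. Return the best $k$-set constructed.

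The set $A$ exists by Lemma 8 and the exchange axiom.

**Theorem 2.** *For every $k$, every matroid and all bounds with $\sum_il_i\le r$, there is a deterministic polynomial-time $\gamma/48$-approximation for FkSM whose output meets all bounds exactly. It uses $O(nkr)$ value queries when $P\ge1$ and $r-\ell\ge2$. With randomization the ratio is $\gamma/39$ in expectation.*

*Proof.* Let $\mathbf o$ be an optimal feasible solution, and put $\alpha=1/(4+1/\beta)$. We prove the ratio $\alpha\gamma/6$. The two choices of $\beta$ give the stated constants. Cases 1 and 2 establish the ratio $\alpha\delta/6$, and Case 3 handles $\delta^*$.

**Case 1: $r-\ell\ne1$ or $P=0$.** Run Algorithm 2. By subadditivity, some third $\mathbf y$ has $f(\mathbf y)\ge f(\mathbf z)/3$. Draw $B$ from the convex combination in Line 2. Since $A\subseteq B$, Lemma 4 shows that each element lies in $A$ with probability at most $1-\delta$.

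The label $j=j(\mathbf y)$ does not depend on $B$. The function $S\mapsto f(\mathbf y+\langle S,j\rangle)$ is non-negative and submodular on $V\setminus supp(\mathbf y)$. By (1) and Lemma 2,

$$\mathbb E[f(\mathbf x)+f(\mathbf x')]\ge\mathbb E\big[f(\mathbf y+\langle A,j\rangle)\big]\ge\delta f(\mathbf y).$$

So the output has value at least $\delta f(\mathbf z)/6\ge\alpha\delta f(\mathbf o)/6$. Phase 2 uses $O(n)$ value queries.

We record a better bound for *basis instances*, where $k=1$ and $\ell=r$. Completing all of $\mathbf z$ to a basis with elements of $B$ is then feasible. Lemma 2 gives the ratio $\alpha\delta$ for these instances.

**Case 2: $r-\ell=P=1$.** At most one pair of $\mathbf o$ has a label other than 1, and we try all possibilities that the bounds allow. If there is no such pair, set $u_i=0$ for $i\ge2$ and apply Case 1. This does not change $\delta$.

If the pair is $\langle e,i\rangle$, then $O_1$ is a basis of $\mathcal M/e$. Let $C$ be the set of coloops of $\mathcal M/e$. We obtain a basis instance on $\mathcal M/(C\cup\{e\})$ with objective

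$$S\mapsto f(\langle e,i\rangle+\langle C\cup S,1\rangle).$$

It is trivial if its rank is zero. Otherwise let $\mathrm{miss}'$ and $\delta'$ be its parameters, and let $A$ be a non-empty subset of its ground set. Since it has no coloops, $\mathrm{miss}'(A)\ge1$.

Given an independent $B$ of size $\ell=r-1$, we can extend $\{e\}$ to a basis of $\mathcal M$ using elements of $B$ and at most one further element. Thus $\mathrm{miss}'(A)\ge\mathrm{miss}(A)-1$. Together these bounds give $\mathrm{miss}'(A)\ge\mathrm{miss}(A)/2$. By Lemma 4, $\delta'\ge\delta/2$, and the ratio is at least $\alpha\delta/2$.

**Case 3: the additional guarantee for $P=0$.** Try every size $m$ with $\ell\le m\le\min\{u_1,r\}$. The complements of the independent sets of size $m$ are the bases of a matroid, and $S\mapsto f(\langle V\setminus S,1\rangle)$ is non-negative and submodular. By Lemma 4, the parameter $\delta$ of this basis instance is

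$$\min_{A\ne\emptyset}\frac{\min\{\rho(A),m\}}{|A|}\ge\delta^*.$$

For $m=|\mathbf o|$ we obtain the ratio $\alpha\delta^*$. Return the best of these solutions and the one from Case 1. □

**Remark.** If the lower bounds are halved as in [FkSM], every deficit of $\mathbf z$ is at most $(r-|\mathbf z|)/2$. Lemma 7, applied with the halved bounds and $A=\emptyset$, then gives a solution of value at least $f(\mathbf z)/2$. The resulting ratio is $1/12.988$, twice the one stated there.

## 6 Lower bounds

We begin with an explicit example of the obstruction.

**Proposition 1.** *The problem of finding $s$ vertices of a graph that induce the most edges is a special case of FkSM with $k=2$ and the free matroid.*

*Proof.* Let $f(\mathbf x)$ count the ordered pairs $(u,v)$ of adjacent vertices with $u\in X_2$ and $v\notin X_1$. Then $\Delta_{e,2}f(\mathbf x)$ is the number of neighbors of $e$ outside $X_1$, and $-\Delta_{e,1}f(\mathbf x)$ is the number of its neighbors in $X_2$. Both marginal gains are non-increasing in $\mathbf x$, and their sum is non-negative. So $f$ is 2-submodular.

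Take $l_1=u_1=n-s$ and $l_2=u_2=s$. The value of a feasible solution is twice the number of edges inside $X_2$. □

Under the Exponential Time Hypothesis, this case therefore has no polynomial-time ratio $n^{-1/(\log\log n)^c}$, for some constant $c$ [Manurangsi, 2017]. We now prove an unconditional bound in terms of $\gamma$.

**Theorem 3.** *For all $\eta,\epsilon\in(0,1)$ there is $c>0$ with the following property. Consider any matroid and bounds with $\gamma<1/2$ that satisfy one of these conditions:*

- *(a) $P\ge\eta r$. In this case put $h=r$.*
- *(b) $P=0$ and $\delta,\delta^*\ge\eta$. In this case put $h=\min\{|Q|,|R|\}$.*

*Let a randomized algorithm make at most $N$ value queries and always return a feasible solution. Then, for some non-negative $k$-submodular $f$ with $f(\mathbf 0)=0$, its expected approximation ratio is at most*

$$\gamma+\epsilon+4(N+1)e^{-ch}.$$

*This holds even if the algorithm knows the whole matroid.*

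We use a slowly varying cutoff, as in [Vondrák, 2013]. The following form is proved in the Appendix.

**Lemma 9.** *For every $\kappa>0$ there are $w>0$ and a smooth $\theta:\mathbb R^2\to[0,1]$ such that $\theta=0$ on $[-w,w]^2$, $\theta(y,z)=1$ for $|y|\ge1$, and*

$$\big|\partial(\theta\cdot yz)-\theta\cdot\partial(yz)\big|\le\kappa\quad\text{on }[-1,1]^2$$

*for every partial derivative $\partial$ of order one or two.*

*Proof of Theorem 3.* **Step 1: the hidden solution.** We choose a set $U$, numbers $p,q\in[\eta/2,1/2]$, and random sets $T\subseteq U$ and $D\subseteq R$ of sizes $p|U|$ and $q|R|$. We also specify when an element of $U$ is *active* in a $k$-set.

By Lemma 3, $\rho(V\setminus R)=\ell-(1-\delta)|R|$, because the right side equals $b(V\setminus R)$ and is less than $\ell$. Hence every feasible solution gives label 1 to at least a $1-\delta$ fraction of $R$.

In case (a), let $U=R$ and $p=q=P/|R|$. An element of $U$ is active if its label is in $\{2,\dots,k\}$. We have

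$$P\le r-\ell\le|R|+\rho(V\setminus R)-\ell=\delta|R|,\qquad |R|\le\frac{\ell}{1-\delta}\le2r.$$

So $\eta/2\le p\le\delta<1/2$ and $|R|\ge2\eta r$.

The vector equal to $p$ on $R$ and zero elsewhere is dominated by $b$ and sums to $P$. It therefore lies in the base polytope of the truncation to rank $P$. Round it by Lemma 5 to an independent set $T=D$. Label $D$ with the labels $2,\dots,k$ within their bounds, which is possible since $\sum_{i\ge2}l_i\le P\le\sum_{i\ge2}u_i$. Extend $D$ to an independent set by $\ell$ further elements, and give them label 1. Call the result $\mathbf o$.

In case (b), let $U=Q$, $p=\delta^*$ and $q=\delta$. An element of $U$ is active if it has label 1. Since $\gamma<1/2$, the sets $Q$ and $R$ are disjoint. Thus $b(Q)<\ell$, and Lemma 3 gives $\rho(Q)=p|Q|$. Round $b$ by Lemma 5 to a set $B$, and put

$$T=B\cap Q,\qquad D=R\setminus B,\qquad\mathbf o=\langle B,1\rangle.$$

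The sizes of $T$ and $D$ never exceed their expectations $p|Q|$ and $q|R|$, so they equal them.

For a $k$-set, let $t,t'$ be the active fractions of $T$ and $U\setminus T$. Let $a,a'$ be the fractions of $D$ and $R\setminus D$ that have label 1. The averages

$$\bar t=pt+(1-p)t',\qquad\bar a=qa+(1-q)a'$$

do not depend on $T$ or $D$. In both cases:

- every feasible solution has $\bar t\le p$ and $1-\bar a\le\delta$;
- the solution $\mathbf o$ is feasible and has $t=1$, $t'=0$ and $a=0$.

**Step 2: the objective.** On $[0,1]^4$, define

$$G=\frac{\bar t\,(1-\bar a)}{\min\{p,q\}},\qquad F=G+(1-\max\{p,q\})(t-t')(a'-a).$$

Both are non-negative combinations of the four products of one of $t,t'$ with one of $1-a,1-a'$. For $F$, the only coefficients that need checking are those of $t(1-a')$ and $t'(1-a)$. They are non-negative because both $p(1-q)$ and $q(1-p)$ are at least $\min\{p,q\}(1-\max\{p,q\})$. The coefficient of $t(1-a)$ in $F$ is 1.

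It follows that $F$ and $G$ are non-negative, are non-decreasing in $t$ and $t'$, and have non-positive second partial derivatives. In case (a), moreover,

$$F=t(1-a)+\frac{1-p}{p}\,t'(1-a').$$

In that case, on the region where $t+a\le1$ and $t'+a'\le1$,

$$(\partial_t+\partial_a)F=1-a-t\ge0,\qquad(\partial_t+\partial_a)G=1-\bar a-\bar t\ge0.\tag{2}$$

The same sign conditions hold for $\partial_{t'}+\partial_{a'}$.

Apply Lemma 9 with $\kappa=\epsilon\eta^2/16$. Write $\theta=\theta(t-t',a'-a)$ and $K(s)=s(6-s)/8$, and put

$$\Phi=(1-\theta)G+\theta F+\epsilon K(\bar t+\bar a).$$

On $[0,2]$ we have $0\le K\le1$, $K'\ge1/4$ and $K''=-1/4$. Each variable has a coefficient of at least $\eta/2$ in $\bar t+\bar a$. Thus the last term of $\Phi$ has first partial derivatives at least $\kappa$ and second partial derivatives at most $-\kappa$.

By Lemma 9, each such derivative of $(1-\theta)G+\theta F$ is within $\kappa$ of $(1-\theta)\partial G+\theta\,\partial F$. Therefore $\Phi$ has all the sign properties listed for $F$ and $G$, including (2) in case (a).

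In case (a), let $f(\mathbf x)=\Phi(t,t',a,a')$. In case (b), add the term $(\max\Phi)\sum_{i\ge2}|X_i|$, which vanishes on feasible solutions. In both cases $f\ge0$ and $f(\mathbf 0)=0$.

**Step 3: $k$-submodularity.** Adding a given pair raises at most one of the four variables, by a fixed amount. The second partial derivatives of $\Phi$ are non-positive, so $f$ is orthant submodular. In case (b), the added term ensures pairwise monotonicity.

In case (a), the labels $2,\dots,k$ have non-negative marginal gains, and elements outside $R$ have zero gains. It remains to compare label 1 with a label $i\ge2$ at an unlabeled $e\in R$. Suppose $e\in D$, as the other case is the same with primed variables.

Put $s=1/|D|$ and suppress $t',a'$. Since $e$ is unlabeled, $t+a+s\le1$. Then

$$\begin{aligned}\Delta_{e,i}f+\Delta_{e,1}f&=\int_0^s\big[\partial_t\Phi(t+\tau,a)+\partial_a\Phi(t,a+s-\tau)\big]\,d\tau\\&\ge\int_0^s(\partial_t+\partial_a)\Phi(t+\tau,\ a+s-\tau)\,d\tau\ \ge0.\end{aligned}$$

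The first inequality uses $\partial_t\partial_a\Phi\le0$, and the second uses (2). By Lemma 1, $f$ is $k$-submodular.

**Step 4: indistinguishability.** At $\mathbf o$ we have $\theta=1$, so $f(\mathbf o)\ge t(1-a)=1$. Let $f_0$ be obtained from $f$ by replacing $\theta$ with zero and keeping the added term of case (b). It does not depend on $T$ or $D$. Every feasible $\mathbf x$ satisfies

$$f_0(\mathbf x)\le\frac{p\,\delta}{\min\{p,q\}}+\epsilon=\gamma+\epsilon.$$

Fix any $k$-set $\mathbf x$, feasible or not, and let $A\subseteq U$ be its active set. Then

$$t-t'=\frac{|A\cap T|-p|A|}{p(1-p)|U|}.$$

Since $p(1-p)\ge\eta/4$, Lemma 5 gives $\Pr[|t-t'|>w]\le2e^{-w^2\eta^2|U|/8}$. The same bound holds for $a-a'$, with $R$ in place of $U$. Taking $c=w^2\eta^3/8$, we get

$$\Pr[f(\mathbf x)\ne f_0(\mathbf x)]\le4e^{-ch}.$$

Fix the algorithm's random choices and run it on $f_0$. Except with probability $4(N+1)e^{-ch}$, the function $f$ agrees with $f_0$ on all its queries and on its output. In that event the run on $f$ is identical, and its ratio is at most $\gamma+\epsilon$. Otherwise the ratio is at most 1. Averaging over the random choices, and then fixing a worst choice of $(T,D)$, proves the theorem. □

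The *$m$-fold copy* of an instance has the direct sum of $m$ copies of $\mathcal M$ as its matroid, and the bounds $ml_i$ and $mu_i$.

**Corollary 1.** *Fix a matroid and bounds, reduced as in Section 3, with $\gamma<1/2$. On its $m$-fold copies, the ratio $\gamma/48$ is achievable in polynomial time, while any fixed ratio above $\gamma$ requires $e^{\Omega(m)}$ value queries. Consequently, a class of matroids and bounds closed under taking copies admits a polynomial-time constant-ratio algorithm in the value oracle model if and only if $\inf\gamma>0$ on the class.*

*Proof.* The vector that repeats $b$ on every copy lies in the base polytope of the new truncation and satisfies the level set condition of Lemma 3. So it is the new balanced point. Thus $\delta$ and $\delta^*$ are unchanged, while $r$, $P$, $|Q|$ and $|R|$ are multiplied by $m$. Theorem 3 applies with a fixed $\eta$ and $h=\Omega(m)$, and Theorem 2 supplies the algorithm. □

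## 7 Conclusions

Exact fairness is compatible with a constant approximation ratio whenever the largest lower bound leaves a constant fraction of the rank free. Beyond that range, one parameter of the matroid and bounds determines the best ratio on large copies, up to an absolute constant.

We have not closed the constant gap between $\gamma/39$ and $\gamma$. Our query bounds are asymptotic, and they do not classify sequences of instances with $0<P=o(r)$. They also use non-monotone objectives, so they do not determine the optimal constant for monotone FkSM.

## Appendix

### A Deferred proofs

**Proof of Lemma 4.** If a random independent set $B$ of size $\ell$ misses each element with probability at least $d$, then

$$d|A|\le\mathbb E|A\setminus B|\le\mathrm{miss}(A).$$

A distribution with marginals $b$ achieves $d=1-\max_eb_e$. Hence

$$1-\max_eb_e\le\delta\le\min_{A\ne\emptyset}\frac{\mathrm{miss}(A)}{|A|}.$$

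The set $V\setminus R$ is a level set. By Lemma 3, every independent set of size $\ell$ has at most $b(V\setminus R)$ elements in it, and so at least $b(R)$ elements in $R$. Thus $\mathrm{miss}(R)\le(1-\max_eb_e)|R|$, and equality holds throughout.

Similarly, counting $B\cap A$ gives

$$\min_eb_e\le\delta^*\le\frac{\min\{\rho(A),\ell\}}{|A|}.$$

Lemma 3 gives equality at $A=Q$. □

**Proof of Lemma 6.** We first make room in the support. If $e\in supp(\mathbf o)$, remove its pair. Otherwise, if $supp(\mathbf o)\cup\{e\}$ is dependent, its unique circuit contains an element outside the independent set $supp(\mathbf s)\cup\{e\}$. Remove the pair of that element.

Let $c'$ be the counts after this step, and let $c\le c'$ be the counts of $\mathbf s$. Suppose that increasing $c'_i$ by one is not admissible. If $c'_i>c_i$, remove a pair of label $i$ outside $\mathbf s$. Adding $\langle e,i\rangle$ then restores the admissible counts $c'$.

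Otherwise $c'_i=c_i<u_i$, so the sum constraint must be the obstruction. This means that $c_i\ge l_i$ and $\sum_j\max\{l_j,c'_j\}=r$. Since label $i$ is open for $\mathbf s$, we also have $\sum_j\max\{l_j,c_j\}\le r-1$. Hence some $j$ satisfies $c'_j>\max\{l_j,c_j\}$. Removing a pair of label $j$ outside $\mathbf s$ lowers the sum by one and makes room for $\langle e,i\rangle$. □

**Proof of Lemma 9.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\Lambda\ge1$ and $s=\sqrt{y^2+z^2}$, define

$$\theta(y,z)=\psi\Big(1+\frac{\ln s}{\Lambda}\Big),\qquad\theta(0,0)=0.$$

This function is smooth, vanishes for $s\le e^{-\Lambda}$, and equals 1 for $s\ge1$. For a constant $C$ depending only on $\psi$, its first partial derivatives are bounded in absolute value by $C/(\Lambda s)$, and its second by $C/(\Lambda s^2)$.

We have $|y|,|z|\le s$ and $|yz|\le s^2$, and $s\le\sqrt2$ on the square. The product rule therefore bounds each difference in the lemma by $3C/\Lambda$. Take $\Lambda=\max\{1,3C/\kappa\}$ and $w=e^{-\Lambda}/2$. □
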